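# A Taste Test for Deep Generative Models: Generalization in Total Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization bounds for generative models trained or refined with discriminators are usually stated in the Integral Probability Metric (IPM) of the discriminator set. A model that memorizes its training data satisfies such bounds too. We prove bounds in total variation for general deep generators, assuming nothing about the size of the weights, invertibility, or the existence of a density. For each architecture we construct a discriminator set of small Rademacher complexity whose IPM approximates total variation on all the distributions that the architecture can generate. For ReLU networks with $W$ weights, depth $L$ and a $k$-dimensional seed, it follows that $O(WkL\log(W/\varepsilon)/\varepsilon^2)$ samples suffice, even under misspecification. We also show that every estimator needs $\Omega(WkL\log(W/(kL))/\varepsilon^2)$ samples in the worst case, which is $k$ times the cost of classification. For generators with smooth activations, attention and normalization, including discriminator-guided diffusion samplers, the sample complexity is polynomial in the size of the computation. The results are statistical: our discriminators take exponential time to evaluate.

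## 1 Introduction

Most generative models in use today draw a random seed $Z$ and return $G_\theta(Z)$, where $G_\theta$ is assembled from neural networks. This describes Generative Adversarial Networks (GANs) (Goodfellow et al., 2014) and, once the sampling loop is unrolled, diffusion models (Ho et al., 2020). Many of these models are trained with a discriminator, or corrected by one after training (Kim et al., 2022).

Husain, De Bortoli and Nock (2026) recently derived such corrections from a duality for $f$-divergences. They bound the IPM $d_{\mathcal H}$ between the population and the refined model by a training error plus the Rademacher complexity of the discriminator set $\mathcal H$. As in earlier work on GANs, the error is measured by the same discriminators whose complexity must be kept small. The empirical distribution passes this test without ever producing a new sample (Arora et al., 2017). One would like a guarantee in total variation (TV), which controls every test at once. How many samples does a deep generator need for that, and can a discriminator set deliver it?

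For classifiers, the corresponding question is answered by the VC dimension of neural networks. For generators, the answers we know of concern single layers, invertible networks, or smooth densities. The difficulty is that the law $\mu_\theta$ of $G_\theta(Z)$ often lives on a low-dimensional set that moves with $\theta$. Rounding the weights, however finely, can then move $\mu_\theta$ by TV distance one. The model has no finite cover and no common dominating measure. Even when densities exist, they are integrals over the fibres of the network.

We construct, for a given architecture and any $\eta>0$, a set $\mathcal H$ such that

$$d_{\mathcal H}(\mu_\theta,\mu_{\theta'})\ \ge\ \mathrm{TV}(\mu_\theta,\mu_{\theta'})-\eta\quad\text{for all }\theta,\theta',\qquad\qquad \mathscr R_n(\mathcal H)\le C\sqrt{V/n},$$

where $V$ is polynomial in the size of the generator and logarithmic in $1/\eta$. There are three main results.

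▷ **(Theorem 1)** The construction of $\mathcal H$. For ReLU networks, $V$ is $WkL$ up to a logarithm. For computations of size $T$ with the usual smooth nonlinearities, $V=T^4+T^3\log(1/\eta)$.

▷ **(Theorem 2)** A generalization bound in TV that holds for all parameters simultaneously, and hence for every training algorithm. Minimizing the empirical IPM learns the model from $O(V/\varepsilon^2)$ samples.

▷ **(Theorem 3)** A matching lower bound for ReLU networks. It shows that the seed dimension multiplies the sample complexity, and that a discriminator set certifying TV may need $k$ times the capacity of a classifier of the generator's size.

## 2 Related Work

We first discuss statistical guarantees for generative networks, and then the capacity bounds on which our proofs build.

Arora et al. (2017) and Zhang et al. (2018) proved generalization in neural IPMs and described the trade-off between discrimination and generalization. Bai, Ma and Risteski (2019) proposed to design $\mathcal H$ so that its IPM controls a strong distance on the generator class alone. They achieved this for invertible networks and, in Wasserstein distance, for injective networks under regularity conditions. Theorem 1 carries out their programme for arbitrary architectures, although our discriminators are not small networks. Liang (2021) obtained TV rates for invertible leaky-ReLU generators. Wu, Dimakis and Sanghavi (2019) and Jalal et al. (2023) learn one-layer ReLU generators in TV, and the latter also treat deeper networks when the hidden activations are observed. For singular models, Schreuder, Brunel and Dalalyan (2021) and Chae et al. (2023) give rates in Wasserstein-type distances. The TV rates of Oko, Akiyama and Suzuki (2023) for diffusion models assume a smooth density. Chen, Li, Li and Meka (2022) show, under a cryptographic assumption, that polynomial-size neural discriminators cannot certify closeness to a ReLU generator.

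The largest VC dimension of ReLU classifiers lies between $\Omega(WL\log(W/L))$ and $O(WL\log W)$ (Bartlett et al., 2019). We use the layerwise counting and bit extraction of that work, which go back to Bartlett, Maiorov and Meir (1998). Karpinski and Macintyre (1997) proved a quartic bound for sigmoidal and Pfaffian classifiers. Our Lemma 4 adapts their argument, and that of Warren (1968), to implicitly defined functions. The passage from discriminators to estimators is the minimum distance method of Yatracos (1985); see Devroye and Lugosi (2001), Bousquet, Kane and Moran (2019), and Compton and Li (2026) for later developments. Adding noise to a discriminator's input is known as instance noise (Sønderby et al., 2017).

## 3 Preliminaries

**Notation.** The data are $n$ independent draws from a distribution $P$ on $\mathbb R^d$, with empirical distribution $\hat P$. We write $\mathrm{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$, and $[\![\cdot]\!]$ for the Iverson bracket. For a set $\mathcal H$ of functions with values in $[0,1]$,

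$$d_{\mathcal H}(\mu,\nu)=\sup_{h\in\mathcal H}|\mathbb E_\mu h-\mathbb E_\nu h|,\qquad \mathscr R_n(\mathcal H)=\sup_P\ \mathbb E\sup_{h\in\mathcal H}\Big|\frac1n\sum_{i=1}^n\epsilon_ih(X_i)\Big|,$$

where the $\epsilon_i$ are independent random signs. Note that $d_{\mathcal H}\le\mathrm{TV}$. The letters $c,C$ denote positive constants that may change from line to line.

**Generators.** The seed $Z$ is either uniform on $[0,1]^k$ or standard Gaussian on $\mathbb R^k$. The parameter $\theta$ ranges over all of $\mathbb R^W$, and $\mu_\theta$ is the law of $G_\theta(Z)\in\mathbb R^d$. We consider two kinds of generator.

A *ReLU network* is a directed acyclic graph with $k$ inputs and $d$ outputs. Each non-input node computes an affine function of its predecessors, followed by $u\mapsto\max(u,0)$ unless the node is an output. Each weight or bias is a constant or a coordinate of $\theta$, so weights may be shared. The depth $L$ is the length of the longest path. The size $S\ge W$ is the number of nodes and edges. Without constants or sharing, $S$ is of order $W$.

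A *program* is a sequence of gates applied to $(\theta,z)$. A gate is a real constant, a sum, a product, a threshold $[\![u>0]\!]$, or an activation $\psi_j(u)$. The activations form a fixed finite list of analytic functions on $\mathbb R$, with each $\psi_j'$ a polynomial in $u,\psi_1,\dots,\psi_j$. Such a list can contain $\exp$, $\tanh$, the logistic function, softplus, $\mathrm{erf}$ and $(1+u^2)^{-1/2}$. The size $T$ is $W+k+d$ plus the number of gates. Constants may depend on the list of activations and on nothing else.

To *freeze* a generator is to prescribe which ReLUs are active, or which value each threshold takes. A frozen ReLU network is affine in $z$ and polynomial of degree at most $L$ in $\theta$. A frozen program is analytic in $(\theta,z)$.

## 4 How to taste Generative Models

The best discriminator between two densities reports which one is larger. We first approximate the density of a noisy generator by a finite sum. We then turn this approximation into a discriminator set, and finally derive upper and lower bounds on generalization.

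### 4.1 Ingredients from finite mixtures

Let $\xi$ be standard Gaussian on $\mathbb R^d$, and let $p_{\theta,\sigma}$ be the density of $G_\theta(Z)+\sigma\xi$. Our approximations will have exponentially many terms. This is affordable because two long sums can be compared by looking at two terms at a time.

**Lemma 1.** *Let $p,p'$ be probability densities and $\eta\in(0,1/2]$. Suppose that $\tilde p(y)=\sum_it_i(y)$ and $\tilde p'(y)=\sum_it_i'(y)$ each have at most $N$ nonnegative terms, and that $\|\tilde p-p\|_1\le\eta$ and $\|\tilde p'-p'\|_1\le\eta$. Let $K=\lceil N/\eta\rceil$, let $M(y)$ be the largest term in either sum, and set*

$$\mathrm{cmp}(y)=\Big[\!\!\Big[\sum_i\lfloor Kt_i/M\rfloor>\sum_i\lfloor Kt_i'/M\rfloor\Big]\!\!\Big],$$

*with $\mathrm{cmp}(y)=0$ if $M(y)=0$. Then $\int(p-p')\,\mathrm{cmp}\ge\mathrm{TV}(p,p')-7\eta$. Moreover, $\mathrm{cmp}(y)$ is determined by which terms are positive and by the truth values of $Kt\ge jt^*$, for positive terms $t,t^*$ and integers $1\le j\le K$.*

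*Proof.* Rounding the terms down to multiples of $M/K$ lowers each sum by at most $\eta M$. Hence

$$(\tilde p-\tilde p')\,\mathrm{cmp}\ge(\tilde p-\tilde p')_+-\eta(\tilde p+\tilde p').$$

The last term integrates to at most $3\eta$. Replacing $\tilde p,\tilde p'$ by $p,p'$ costs at most $2\eta$ on each side. Finally, the comparisons with $j=K$ identify a largest term, and the others then determine the floors. ∎

For ReLU networks, the terms will be Gaussians. Given a finite set $\Lambda\subset\mathbb R^k$, a *table* $a$ assigns an activation pattern $a(b)$ to each $b\in\Lambda$. Let $m_b(\theta)$ and $J_b(\theta)$ be the value and the Jacobian at $b$ of the network frozen at $a(b)$.

**Lemma 2.** *For every ReLU network and $\eta\in(0,1/2]$, there are $\gamma>0$, a distribution $\pi$ on a finite set $\Lambda$, and a finite set $\mathcal A$ of tables, with*

$$\log|\Lambda|\le CkL\log(S/\eta),\qquad\log|\mathcal A|\le CWL\log(S/\eta),$$

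*such that for every $\theta$, some table in $\mathcal A$ satisfies*

$$\mathrm{TV}\Big(\mu_\theta,\ \sum_{b\in\Lambda}\pi_b\,\mathcal N(m_b,\gamma^2J_bJ_b^\top)\Big)\le7\eta.$$

This fails for smooth activations, since a distribution on a circle is singular to every finite Gaussian mixture. Instead we cut the seed space into slices on which the fibres are finite.

Write $w=(z,\xi)\in\mathbb R^{k+d}$. Let $Q$ be the support of $(Z,\xi)$ intersected with $[-R,R]^{k+d}$, where $R=(k+d)/\eta$. On $Q$, the density of $(Z,\xi)$ is a function $\varphi\le1$, the exponential of a quadratic. For an assignment $\beta$ of the thresholds, let $F_\beta(w)=G^\beta_\theta(z)+\sigma\xi$, where $G^\beta_\theta$ is the frozen program.

For a set $I$ of $d$ coordinates, write $w=(v,u)$ with $v=w_I$ and $u\in\mathbb R^k$, and put $\Delta_{\beta,I}=\det(\partial F_\beta/\partial v)$. Let $E_{\beta,I}$ be the set of $w\in Q$ at which the thresholds equal $\beta$ and $I$ is the first maximizer of $|\Delta_{\beta,I}(w)|$, in a fixed order. These sets partition $Q$. The minor in the $\xi$ coordinates is $\sigma^d$, so $\Delta_{\beta,I}\ne0$ on $E_{\beta,I}$. Define

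$$\rho_{\beta,I}(y,u)=\sum_{v:\ (v,u)\in E_{\beta,I},\ F_\beta(v,u)=y}\ \frac{\varphi(v,u)}{|\Delta_{\beta,I}(v,u)|}.\tag{1}$$

**Lemma 3.** *For every program and $\eta\in(0,1/2]$, there are $\gamma>0$ and a finite set $\Lambda\subset\mathbb R^k$, with $\log|\Lambda|\le C(T^3+T^2\log(1/\eta))$, such that for every $\theta$ and $\sigma>0$, some $\tau\in[0,\gamma)^k$ satisfies*

$$\Big\|\,p_{\theta,\sigma}-\gamma^k\sum_{\beta,I}\sum_{b\in\Lambda}\rho_{\beta,I}(\cdot,\tau+b)\Big\|_1\le2\eta.$$

Both lemmas are proved in the Appendix. Neither bound involves the magnitude of the weights or the noise level.

### 4.2 A general recipe for building discriminators

A discriminator is indexed by two parameters $\theta,\theta'$, a noise level $\sigma>0$, and either two tables or two shifts $\tau,\tau'$. It acts on $x$ in two steps.

1. Form the two finite sums that approximate $p_{\theta,\sigma}$ and $p_{\theta',\sigma}$, and let $B(x,\xi)=\mathrm{cmp}(x+\sigma\xi)$.
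2. Return $h(x)=\mathbb E_\xi B(x,\xi)$.

Define

$$V(\eta)=\begin{cases}WkL\log(S/\eta)&\text{for a ReLU network,}\\ T^4+T^3\log(1/\eta)&\text{for a program.}\end{cases}$$

**Theorem 1.** *For every ReLU network or program and every $\eta\in(0,1/2]$, there is a set $\mathcal H$ of functions $\mathbb R^d\to[0,1]$ such that*

*(a) $\mathrm{TV}(\mu_\theta,\mu_{\theta'})\le d_{\mathcal H}(\mu_\theta,\mu_{\theta'})+\eta$ for all $\theta,\theta'\in\mathbb R^W$;*

*(b) $\mathscr R_n(\mathcal H)\le C\sqrt{V(\eta)/n}$ for all $n$.*

*Proof (sketch; see Appendices A.3 and A.5).* By Lemma 1, the discriminators nearly attain the TV distance between the noisy laws. The IPM includes a supremum over $\sigma$, and letting $\sigma\to0$ gives (a). For (b), each $B$ is determined by exponentially many elementary comparisons, which all share the same few real parameters. The VC dimension depends only on the logarithm of the number of comparisons. ∎

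**Example 1 (Diffusion samplers).** Consider a deterministic sampler in $\mathbb R^d$ that makes $N$ calls to a ReLU denoiser with $W$ weights and depth $L_0$, with affine updates in between. It is a ReLU network with shared weights, $k=d$ and $L=O(NL_0)$. Thus $V(\eta)=O(WdNL_0\log(NW/\eta))$.

**Example 2 (Attention and discriminator guidance).** With $\psi(u)=(1+u^2)^{-1/2}$, the recursion $r_0=1$, $r_j=r_{j-1}\psi(u_jr_{j-1})$ computes $(1+\sum_ju_j^2)^{-1/2}$. This gives layer normalization with a positive stabilizer and, together with $\exp$, softmax. Backpropagation through a program is again a program. The discretized guided sampler of Kim et al. (2022) is therefore covered as it is actually run, with $\theta$ containing the weights of both the score network and the guiding classifier.

**Example 3 (Periodic activations).** Some restriction on the activations is necessary. Take a uniform seed and $G_\theta(z)=(z,[\![\sin\theta z>0]\!])$. The parameters $\theta=2^j\pi$, $j\ge1$, give infinitely many laws at mutual TV distance $1/2$, all at KL divergence $\log2$ from one distribution. By Fano's inequality, no finite sample size learns this family.

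### 4.3 Generalization bounds in total variation

Write $\mathrm{opt}=\inf_\theta\mathrm{TV}(P,\mu_\theta)$. Compare $\mu_\theta$ with a nearly optimal $\mu_{\theta^*}$ and use (a) and $d_{\mathcal H}\le\mathrm{TV}$. This gives, for all $\theta$,

$$\mathrm{TV}(P,\mu_\theta)\le d_{\mathcal H}(P,\mu_\theta)+2\,\mathrm{opt}+\eta.\tag{2}$$

Now let $\nu$ be any distribution, and let $\theta_\nu$ minimize $d_{\mathcal H}(\nu,\mu_\theta)$ up to $\eta$. Since $d_{\mathcal H}(\nu,\mu_{\theta_\nu})\le d_{\mathcal H}(P,\nu)+\mathrm{opt}+\eta$, we obtain

$$\mathrm{TV}(P,\mu_{\theta_\nu})\le3\,\mathrm{opt}+2\,d_{\mathcal H}(P,\nu)+2\eta.\tag{3}$$

Thus any guarantee in this IPM, such as one for a refined model in the sense of Husain et al. (2026), becomes a TV guarantee after distillation into the generator class.

**Theorem 2.** *Let $\varepsilon,\delta\in(0,1/2]$, and take $\mathcal H$ from Theorem 1 with $\eta=\varepsilon/4$. Let $P$ be any distribution on $\mathbb R^d$, and suppose that*

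$$n\ge C\,\frac{V(\varepsilon)+\log(1/\delta)}{\varepsilon^2}.$$

*With probability at least $1-\delta$, every $\theta\in\mathbb R^W$ satisfies*

$$d_{\mathcal H}(\hat P,\mu_\theta)-\varepsilon\ \le\ \mathrm{TV}(P,\mu_\theta)\ \le\ d_{\mathcal H}(\hat P,\mu_\theta)+2\,\mathrm{opt}+\varepsilon.\tag{4}$$

*On the same event, any $\hat\theta$ that minimizes $d_{\mathcal H}(\hat P,\mu_\theta)$ up to $\varepsilon/4$ satisfies $\mathrm{TV}(P,\mu_{\hat\theta})\le3\,\mathrm{opt}+\varepsilon$.*

*Proof.* By Theorem 1(b) and Fact 3 in the Appendix, $d_{\mathcal H}(P,\hat P)\le\varepsilon/4$ with probability at least $1-\delta$. The lower bound in (4) follows from $d_{\mathcal H}\le\mathrm{TV}$, and the upper bound from (2). The last claim is (3) with $\nu=\hat P$. ∎

We discuss the terms on the right of (4) in turn.

**First and second terms.** The first term depends only on the model and the training sample, and the second is the price of misspecification. When $\mathrm{opt}=0$, the training loss equals the population TV error up to $\varepsilon$, however the weights were chosen.

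**Third term.** For ReLU networks, the sample size that makes this term small is essentially the best possible.

**Theorem 3.** *Let $k\ge1$, $L\ge C$ and $W\ge CkL$. There is a ReLU network with a uniform $k$-dimensional seed, one output, depth at most $L$ and size at most $W$, with the following property. Let $\varepsilon\le1/32$, and suppose an estimator returns a distribution within TV distance $\varepsilon$ of $\mu_\theta$, with probability at least $2/3$, from $n$ samples of $\mu_\theta$, for every $\theta$. Then*

$$n\ge c\,\frac{WkL\log(W/(kL))}{\varepsilon^2}.$$

*The same holds for Gaussian seeds if also $W\ge Ck\log(W/\varepsilon)$.*

*Proof (sketch; see Appendix A.6).* The network extracts about $kL\log(W/(kL))$ random bits from its seed and assembles them into an integer. It outputs a noisy parity of the bits, together with the integer shifted by one of about $W$ secret weights. Changing any bit of a secret changes the parity pattern on a constant fraction of integers. Yet each sample carries only $O(\varepsilon^2)$ nats of information. ∎

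Under the conditions of Theorem 3, if $W\ge(kL)^{1.01}$ and $\varepsilon$ is at least an inverse polynomial in $W$, the worst-case sample complexity is therefore

$$\Theta\big(WkL\log W/\varepsilon^2\big).$$

Agnostic classification with networks of the same size and depth costs $\Theta(WL\log W/\varepsilon^2)$.

**The size of the discriminator.** Let $\mathcal H$ be any set of $[0,1]$-valued functions, of pseudo-dimension $V'$, that satisfies (a) with $\eta=1/100$ for the network of Theorem 3. By (3) and Fact 3, that network can be learned to accuracy $1/32$ from $O(V')$ samples. Hence $V'\ge cWkL\log(W/(kL))$. By the upper bound of Bartlett et al. (2019), a ReLU discriminator as deep as this generator needs about $k$ times as many weights, up to a logarithmic factor.

## 5 Conclusion

Deep generators can be learned in total variation from polynomially many samples, and a single discriminator set certifies the error uniformly over their weights. For ReLU networks, the worst-case sample complexity is governed by the product of the number of weights, the depth and the seed dimension.

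The results have three limitations. Our discriminators take exponential time, and the work of Chen et al. (2022) indicates that efficient ones do not exist in general. The lower bound uses weights of high precision, as do the lower bounds for classifiers. Finally, for programs we have only placed the dependence on size between $T^2$ (Theorem 3 at constant depth) and $T^4$.

## A Appendix

### A.1 Notation and known results

A *Pfaffian chain* on $\mathbb R^m$ is a sequence of analytic functions $f_1,f_2,\dots$ in which every partial derivative of $f_j$ is a polynomial in the coordinates and $f_1,\dots,f_j$. A *Pfaffian function* is a polynomial in the coordinates and the chain. A system of such functions has *format* $r$ if it has at most $r$ variables and a common chain of length at most $r$, and all the polynomials involved have degree at most $2^r$.

By induction on the gates, the gate values of a frozen program and their first and second derivatives have format $O(T)$. So do $\varphi$, the minors $\Delta_{\beta,I}$, and their derivatives.

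**Fact 1** (Warren, 1968; Goldberg and Jerrum, 1995). Any $s\ge1$ polynomials of degree at most $D\ge1$ on $\mathbb R^m$ realize at most $(8esD)^m$ sign vectors in $\{-1,0,1\}^s$.

**Fact 2** (Khovanskii, 1991; Gabrielov and Vorobjov, 2004, Corollary 3.3). The common zero set of a system of format $r$ has at most $e^{Cr^2}$ connected components. In particular, it has at most that many isolated points.

**Fact 3** (see Devroye and Lugosi, 2001, Chapters 2–4). A Boolean class of VC dimension at most $V\ge1$ has $\mathscr R_n\le C\sqrt{V/n}$. For any $[0,1]$-valued class, $d_{\mathcal H}(P,\hat P)\le2\mathscr R_n(\mathcal H)+\sqrt{\log(1/\delta)/(2n)}$ with probability at least $1-\delta$.

By Jensen's inequality, averaging a class over an independent auxiliary input does not increase $\mathscr R_n$. This applies to $h(x)=\mathbb E_\xi B(x,\xi)$. Applied to subgraphs, it also extends Fact 3 to pseudo-dimension.

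The discriminators we construct are jointly Borel in their parameters and inputs. Suprema and approximate minimizers can therefore be taken universally measurable.

### A.2 Proof of Lemma 2

Let $\alpha_\theta(z)$ record which hidden pre-activations are positive at $z$. Each set $\{z:\alpha_\theta(z)=\alpha\}$ is convex, since it is defined by affine inequalities of the frozen network. Every line splits into at most $N_0=(S+1)^L$ intervals on which $\alpha_\theta$ is constant. Indeed, each layer cuts each interval of the previous layers into at most $S+1$ pieces.

**The mixture.** Put $R=k/\eta$, $\gamma=\eta/(4k^2RN_0)$ and $\Lambda=\gamma^2\mathbb Z^k\cap[-R-1,R+1]^k$. The bound on $|\Lambda|$ follows from $k\le S$. Let $\bar Z$ be $Z$ rounded to $\Lambda$ if $\|Z\|_\infty\le R$, and $0$ otherwise. Let $\pi$ be its law, and let $\zeta$ be an independent standard Gaussian vector in $\mathbb R^k$. By Markov's inequality, each of $\|Z\|_\infty$ and $\|\zeta\|_\infty$ exceeds $R$ with probability at most $\eta$.

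Shifting a uniform variable on $[0,1]$ or a standard Gaussian by $t$ moves its law by at most $|t|$ in TV. Conditioning first on $\zeta$ and then on $Z$ gives

$$\mathrm{TV}(Z,Z+\gamma\zeta)\le k\gamma,\qquad\mathrm{TV}(Z+\gamma\zeta,\bar Z+\gamma\zeta)\le\eta+k\gamma.$$

So the law of $G_\theta(\bar Z+\gamma\zeta)$ is within $3\eta$ of $\mu_\theta$.

Put $t=2\gamma R$. With probability at least $1-2\eta$, both $\bar Z$ and $\bar Z+\gamma\zeta$ lie in $Z+[-t,t]^k$. This cube is contained in the convex hull of the $k$ segments $[Z-kte_j,Z+kte_j]$.

The coordinate $Z_j$ has density at most one. Conditioning on the other coordinates, we see that $\alpha_\theta$ is nonconstant on the $j$th segment with probability at most $2ktN_0$. These probabilities sum to at most $\eta$. By convexity, $\alpha_\theta(\bar Z+\gamma\zeta)=\alpha_\theta(\bar Z)$ with probability at least $1-3\eta$.

Suppose a table $a$ satisfies $\pi(a\ne\alpha_\theta)\le\eta$. Then $G_\theta(\bar Z+\gamma\zeta)=m_{\bar Z}+\gamma J_{\bar Z}\zeta$ with probability at least $1-4\eta$. The right side has the stated mixture law, and the total error is at most $7\eta$.

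**The tables.** Among the restrictions of the maps $\alpha_\theta$ to $\Lambda$, choose a maximal family $\mathcal A$ whose members pairwise disagree with $\pi$-probability greater than $\eta$. By maximality, every $\theta$ has a suitable table in $\mathcal A$.

On any $s$ points, the maps $\alpha_\theta$ have at most $(8esSL)^{WL}$ restrictions. To see this, fix the patterns of the earlier layers at all $s$ points. The pre-activations of the next layer are then at most $sS$ polynomials in $\theta$ of degree at most $L$, and Fact 1 applies.

If $|\mathcal A|>1$, draw $s=\lceil2\log|\mathcal A|/\eta\rceil$ points from $\pi$. By a union bound, they distinguish all pairs in $\mathcal A$ with positive probability. Hence $\log|\mathcal A|\le WL\log(8esSL)$. Since $W,L\le S$, this gives $\log|\mathcal A|\le CWL\log(S/\eta)$. ∎

### A.3 Proof of Theorem 1 for ReLU networks

It suffices to prove (a) with error $C\eta$ for small $\eta$, and then rescale $\eta$.

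**Part (a).** For a table, a parameter $\theta$ and $\sigma>0$, put

$$\Sigma_b=\gamma^2J_bJ_b^\top+\sigma^2I_d,\qquad q_b(y)=(y-m_b)^\top\Sigma_b^{-1}(y-m_b).$$

Let $\ell_b(y)=\lceil q_b(y)/\eta\rceil$ and $\ell^*=\lceil d/\eta^2\rceil$. With $c_d$ the normalizing constant of the standard Gaussian density, define the terms

$$t_b(y)=c_d\,\pi_b\,(\det\Sigma_b)^{-1/2}\,e^{-\eta\ell_b(y)/2}\,[\![\ell_b(y)\le\ell^*]\!].$$

Each term is at most $\pi_b$ times the density of $\mathcal N(m_b,\Sigma_b)$. Rounding loses at most a fraction $\eta/2$ of its mass. Truncation loses at most a fraction $\eta$, because $q_b$ has mean $d$ under this Gaussian. Convolution does not increase TV, so for the table supplied by Lemma 2,

$$\Big\|\sum_bt_b-p_{\theta,\sigma}\Big\|_1\le16\eta.$$

Define $B$ and $h$ as in Section 4.2, using Lemma 1 with accuracy $16\eta$. For every $\sigma>0$ we obtain

$$d_{\mathcal H}(\mu_\theta,\mu_{\theta'})\ge\mathrm{TV}(p_{\theta,\sigma},p_{\theta',\sigma})-C\eta.\tag{5}$$

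TV is lower semicontinuous under weak convergence, so letting $\sigma\to0$ proves (a).

**Part (b).** Fix two tables and $n$ inputs $(x_i,\xi_i)$, and put $y_i=x_i+\sigma\xi_i$. The levels $\ell_b(y_i)$, up to truncation, are determined by the signs of

$$(y_i-m_b)^\top\operatorname{adj}(\Sigma_b)(y_i-m_b)-j\eta\det\Sigma_b,\qquad0\le j\le\ell^*.$$

Given the levels, a comparison $Kt\ge jt^*$ becomes, after squaring, a linear inequality between two determinants. For each pair of components there are at most $K(\ell^*+1)^2$ such inequalities.

The outputs are thus determined by at most $n(|\Lambda|S/\eta)^C$ polynomials of degree $O(dL)$ in the $2W+1$ variables $(\theta,\theta',\sigma)$. By Fact 1, the functions $B$ produce at most

$$|\mathcal A|^2\,(n|\Lambda|S/\eta)^{CW}$$

output vectors. Shattering requires this number to be at least $2^n$. Hence the VC dimension is

$$O\big(\log|\mathcal A|+W\log(|\Lambda|S/\eta)\big)=O\big(WkL\log(S/\eta)\big),$$

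and Fact 3 gives (b). ∎

### A.4 Proof of Lemma 3

Fix $\beta,I$ and drop them from the notation. By the change of variables formula on $\{\Delta\ne0\}$, the function $\rho$ is the density of the image of $\varphi\mathbf 1_E\,dw$ under $w\mapsto(F(w),u)$. We claim that

$$\iint|\rho(y,u+t)-\rho(y,u)|\,dy\,du\le\Gamma\|t\|_1,\qquad\Gamma=e^{CT^2}(2R)^{k+d}.\tag{6}$$

**A bounded field along the fibres.** Fix a coordinate $j\notin I$. On $E$, define a vector field $X$ by

$$X_I=-(\partial F/\partial v)^{-1}\partial_jF,\qquad X_j=1,$$

with all other components zero. Then $DF\cdot X=0$. By Cramer's rule, each $X_i$ with $i\in I$ equals $\pm\Delta_{\beta,I'}/\Delta_{\beta,I}$ for another set $I'$. Since $I$ maximizes the minor, $|X_i|\le1$ on $E$.

Restrict $\varphi\mathbf 1_EX_i$ to a line parallel to the $i$th axis. Membership in $E$ is determined by the signs of $2^{O(T)}$ functions of format $O(T)$: the inputs of the frozen thresholds, the differences of squared minors, and the constraints defining $Q$. The numerator of the derivative of $\varphi X_i$ also has format $O(T)$.

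On the line, each of these analytic functions either vanishes identically or has at most $e^{CT^2}$ zeros, by Fact 2. The restriction therefore has at most $e^{CT^2}$ monotone pieces. It is bounded by one and compactly supported, so its variation, including jumps, is at most $e^{CT^2}$.

**Proof of (6).** Let $g$ be smooth and compactly supported on $\mathbb R^d\times\mathbb R^k$. Since $DF\cdot X=0$,

$$\iint\rho\,\partial_{u_j}g\,dy\,du=\sum_i\int\varphi\mathbf 1_EX_i\ \partial_{w_i}\big[g(F(w),u)\big]\,dw.$$

Integrate the $i$th term by parts along the $i$th axis. The variation bound shows that the sum has absolute value at most $\Gamma\|g\|_\infty$. Applying this to translates of $g$ and integrating over the translation gives

$$\Big|\iint\rho(y,u)\,[g(y,u-t)-g(y,u)]\,dy\,du\Big|\le\Gamma\|t\|_1\|g\|_\infty.$$

Taking the supremum over $\|g\|_\infty\le1$ proves (6).

**The slices.** Let $\tau$ be uniform on $[0,\gamma)^k$. Comparing each lattice point with its cell and using (6),

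$$\mathbb E_\tau\Big\|\gamma^k\sum_{b\in\gamma\mathbb Z^k}\rho(\cdot,\tau+b)-\int\rho(\cdot,u)\,du\Big\|_1\le\gamma^{-k}\int_{[0,\gamma)^k}\Gamma\|t\|_1\,dt\le\Gamma k\gamma.$$

There are at most $4^T$ pairs $(\beta,I)$. With $\gamma=\eta/(4^T\Gamma k)$, some $\tau$ makes the sum of their errors at most $\eta$. Also, $\sum_{\beta,I}\int\rho_{\beta,I}(\cdot,u)\,du$ is within $\eta$ of $p_{\theta,\sigma}$ in $L^1$, because $(Z,\xi)$ leaves $Q$ with probability at most $\eta$.

Only the points of $\Lambda=\gamma\mathbb Z^k\cap[-R-1,R+1]^k$ contribute, and

$$\log|\Lambda|\le Ck\log(R/\gamma)\le C\big(T^3+T^2\log(1/\eta)\big).\qquad∎$$

### A.5 Proof of Theorem 1 for programs

The terms of (1) are evaluated at solutions of equations, so we need to count sign patterns at such solutions.

Let $f_1,\dots,f_s:\mathbb R^m\times\mathbb R^d\to\mathbb R^d$ and $g_1,\dots,g_s:\mathbb R^m\times\mathbb R^d\times\mathbb R^d\to\mathbb R$ each have format $r$. For $\omega\in\mathbb R^m$, the *roots* of $f_i$ are the elements of

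$$Z_i(\omega)=\{v:f_i(\omega,v)=0,\ \det D_vf_i(\omega,v)\ne0\}.$$

This set is finite by Fact 2. Say that $\omega$ and $\omega'$ have the same *type* if there are bijections $Z_i(\omega)\to Z_i(\omega')$ that preserve the truth value of $g_j(\cdot,v,v')>0$ for every $j$ and every ordered pair of roots, from the same system or from different ones.

**Lemma 4.** *There are at most $s^{3m}e^{Cr^4}$ types.*

*Proof.* Fix finitely many parameters of distinct types, which we call representatives.

*Step 1: making the roots stable.* Add to $v$ a coordinate $\lambda$, and add to $f_i=0$ the equation $\lambda\det D_vf_i=1$. The solutions correspond bijectively to the old roots, and all of them are nondegenerate. We keep the notation $v$ for the enlarged variable. Each solution set is now a closed manifold whose projection to $\omega$ is a local diffeomorphism. In particular, each root continues analytically to nearby parameters.

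For each $i$, introduce a cutoff $c_i(v)=R_0-\|v\|^{2m}+P_i(v)$. For each triple $(j,i,i')$, put

$$g_{jii'}=g_j-\kappa+P_{jii'}(v,v'),$$

to be evaluated at $v\in Z_i(\omega)$ and $v'\in Z_{i'}(\omega)$. Here the $P$'s are polynomials of degree at most $m$, and each set $\{c_i\ge0\}$ is compact.

Take $R_0$ large, $\kappa>0$ small, and all coefficients in a sufficiently small neighbourhood of zero. At the representatives, all roots then have positive cutoff, and each $g_{jii'}$ is nonzero and is positive exactly when $g_j$ is.

*Step 2: general position.* A *wall* at $\omega$ is a label $i$ with a root at which $c_i=0$, or a label $(j,i,i')$ with a pair of roots at which $g_{jii'}=0$. Continuing its roots turns a wall into an analytic function near $\omega$ that vanishes at $\omega$.

Fix $q\le m+1$ labels. Consider the tuples consisting of a parameter and a choice of roots for each label, where equal labels must receive different choices. These tuples form an $m$-dimensional manifold, locally parametrized by $\omega$.

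Polynomials of degree $m$ interpolate arbitrary values at $m+1$ distinct points. Hence the $q$ functions, viewed jointly in the tuple and the coefficients, define a submersion. By the parametric form of Sard's theorem, zero is a regular value for almost every choice of coefficients. Fix one choice that works for all lists of labels. Then every parameter has at most $m$ walls, and their gradients are linearly independent.

*Step 3: types are constant on components.* Call a wall *active* if its roots have nonnegative cutoff. Let $\mathcal S$ be the set of parameters with an active wall.

Fix $\omega_0$. By compactness, every root with nonnegative cutoff at a nearby parameter continues a root with nonnegative cutoff at $\omega_0$. This has two consequences.

- The set $\mathcal S$ is closed, and near $\omega_0$ it lies in the union of the zero sets of the active walls at $\omega_0$.
- Off $\mathcal S$, the roots with positive cutoff and the signs of the $g_{jii'}$ on them are locally constant, up to continuation.

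The representatives therefore lie in different components of $\mathbb R^m\setminus\mathcal S$.

*Step 4: counting components.* Choose $a\in\mathbb R^m$. For each component $U$, let $\omega_U$ be a point of its closure nearest to $a$. The $q\le m$ active walls at $\omega_U$ are part of a local coordinate system, and they cut a neighbourhood into $2^q$ open orthants that avoid $\mathcal S$. Every component adjacent to $\omega_U$ contains one of these orthants, so at most $2^m$ components select the same point.

The common zero set of these walls lies locally in the closure of every orthant. Hence $\omega_U$ is a critical point of $\|\omega-a\|^2$ on that zero set.

For a fixed list of labels, the zero set in the manifold of Step 2 is immersed in $\mathbb R^m$. Apply Sard's theorem to the map that adds a normal vector to its base point. It shows that for almost every $a$, all the critical points are isolated.

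The root equations and wall equations have independent differentials at these points. Each critical point therefore gives an isolated solution of the Lagrange multiplier equations. That system involves at most $2m$ roots and has format $O(r^2)$, so Fact 2 allows at most $e^{Cr^4}$ isolated solutions. There are at most $(m+1)(s+s^3)^m$ lists of labels. Multiplying these bounds proves the lemma. ∎

We can now prove the theorem. Use the approximation of Lemma 3, with one term for each root in (1). By Fact 2, it has at most

$$N=4^T|\Lambda|e^{CT^2}$$

terms. Lemma 1 gives (5), and (a) follows as before.

For (b), fix $n$ inputs $(x_i,\xi_i)$. The parameter $\omega=(\theta,\tau,\theta',\tau',\sigma)$ has dimension $m=O(T)$. For each input, each of the two generators and each triple $(\beta,I,b)$, the terms are indexed by roots of

$$F_\beta(v,\tau+b)-x_i-\sigma\xi_i=0,$$

with $\theta',\tau'$ in place of $\theta,\tau$ for the second generator.

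Whether a root lies in $E_{\beta,I}$ is determined by the signs of $2^{O(T)}$ functions. We include these functions and their negatives among the $g_j$. For two terms $t=\gamma^k\varphi/|\Delta|$ and $t^*=\gamma^k\varphi^*/|\Delta^*|$, the comparison $Kt\ge jt^*$ fails exactly when

$$(j\varphi^*\Delta)^2-(K\varphi\Delta^*)^2>0.$$

We include these functions as well.

In total we have $s\le n(N/\eta)^C$ systems and functions, each of format $O(T)$. By Lemma 1, the type of $\omega$ determines all $n$ outputs. By Lemma 4, there are at most $(nN/\eta)^{CT}e^{CT^4}$ output vectors. The VC dimension is therefore

$$O\big(T^4+T\log(N/\eta)\big)=O\big(T^4+T^3\log(1/\eta)\big),$$

and Fact 3 gives (b). ∎

### A.6 Proof of Theorem 3

**A family of distributions.** Let $M\ge8$ and $D\ge2$ be integers, and put $\kappa=16\varepsilon\le1/2$. For $A\in\{0,\dots,2^M-1\}$, let $\chi(A)=1$ if $A$ has an even number of binary ones, and $\chi(A)=-1$ otherwise. This is the Thue–Morse sequence. We take its arguments modulo $2^M$.

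For $s\in\{0,\dots,2^{M-2}-1\}^D$, define

$$P_s(i,y,e)=\frac1{D2^M}\Big(\frac12+(2e-1)\,\kappa\,\chi(y-s_i)\Big),$$

where $0\le i<D$, $0\le y<2^M$ and $e\in\{0,1\}$.

We claim that if $0<|t|<2^{M-2}$, then $\chi(A)\ne\chi(A+t)$ for at least a quarter of all $A$. Write $t=2^vt'$ with $t'$ odd. The lowest $v$ bits are unchanged by the shift, so it suffices to treat an odd shift modulo $2^{M-v}$. The numbers $4j+1$ and $4j+2$ have equal values of $\chi$. An odd shift sends them to an even number and its successor, which have opposite values. Thus each block of four contains a disagreement, as claimed.

It follows that $\mathrm{TV}(P_s,P_{s'})\ge\kappa/4=4\varepsilon$ whenever $s$ and $s'$ differ in at least $D/2$ coordinates. A greedy choice gives a set $\mathcal C$ of vectors that pairwise differ in this way, with

$$|\mathcal C|\ge\frac{2^{(M-2)D}}{2^D\,2^{(M-2)D/2}}\ge2^{DM/4}.$$

The KL divergence from $P_s$ to the uniform distribution is at most the $\chi^2$ divergence, which is $4\kappa^2$. Suppose an estimator has error below $2\varepsilon$ with probability at least $0.6$ for every $s\in\mathcal C$. Then it identifies $s$ with that probability, and Fano's inequality gives $4n\kappa^2+\log2\ge0.6\log|\mathcal C|$. Hence

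$$n\ge cDM/\varepsilon^2.\tag{7}$$

**A network that generates the family.** We first allow exact threshold gates. Given $u$ uniform on $[0,1)$ and an integer base $b$, compute the $b-1$ thresholds $[\![u\ge j/b]\!]$. Every function of the digit $\lfloor bu\rfloor$ is an affine function of these thresholds. The remainder $bu-\lfloor bu\rfloor$ is uniform and independent of the digit. This gadget has size $O(b)$ and constant depth.

Let $C_1$ be a large constant. Put $\ell=\lfloor L/C_1\rfloor$ and $D=\lfloor W/C_1\rfloor$, and let $b$ be the largest power of two not exceeding $W/(C_1kL)$. The network proceeds as follows.

1. Apply the gadget $\ell$ times in succession to each seed coordinate. The resulting $k\ell$ digits are independent and uniform. One affine combination of them is an integer $A$ that is uniform on $\{0,\dots,2^M-1\}$, where $M=k\ell\log_2b$.
2. Have each gadget also output the parity of the binary ones in its digit. The sum of these parities lies in $\{0,\dots,k\ell\}$, so $\chi(A)$ is computed from it with $O(k\ell)$ further nodes and edges, in constant depth.
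3. Apply a gadget of base $D$ to the last remainder of the first seed coordinate. It gives a uniform index $i$, the value $s_i$ (stored in its weights), and a fresh uniform remainder $u$.
4. With one threshold each, compute $y=A+s_i\bmod2^M$ and $e=[\![u<1/2+\kappa\chi(A)]\!]$. Output $e+2y+2^{M+1}i$.

The output encodes a draw from $P_s$. The size is $O(k\ell b+D)$ and the depth is $O(\ell)$, so they are at most $W$ and $L$ for large $C_1$. The graph does not depend on $s$ or $\varepsilon$. When the constant $C$ in the theorem is large enough, we have $M\ge8$, $D\ge2$ and

$$DM\ge cWkL\log(W/(kL)).$$

Now replace each threshold by a steep ramp, which is a difference of two ReLUs. Thresholds on integers can be placed at half-integers, and every other threshold input has a continuous distribution. The probability that some ramp differs from its threshold therefore tends to zero as the slope grows.

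Each $P_s$ is thus a TV limit of laws $\mu_\theta$. For fixed $n$, choose $\theta$ with $\mathrm{TV}(\mu_\theta,P_s)\le\min(\varepsilon/2,1/(20n))$. The estimator in the theorem then has error below $2\varepsilon$ under $P_s$ with probability at least $0.6$, and (7) proves the bound.

**Gaussian seeds.** We may assume $n\le W^3/\varepsilon^2$, since otherwise there is nothing to prove. For a standard Gaussian $Z_j$ and $R\ge1$, Poisson summation shows that $\operatorname{dist}(RZ_j,2\mathbb Z)$ has density

$$1+2\sum_{l\ge1}e^{-\pi^2l^2R^2/2}\cos(\pi lu),\qquad u\in[0,1].$$

On $|Z_j|\le R$, this map is computed by $O(R^2)$ ReLUs in constant depth. Applying it to each coordinate produces a seed within $Cke^{-R^2/2}$ of uniform in TV.

Taking $R^2$ to be a large multiple of $\log(W/\varepsilon)$ makes this error smaller than $\min(\varepsilon/4,1/(40n))$. The extra size is $O(k\log(W/\varepsilon))$, which is at most $W/2$ under the stated condition. Running the construction above with size $W/2$ and depth $L/2$ completes the proof. ∎
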